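# Removing All Spurious Minima of Modern Hopfield Networks with Separated Patterns by a Few Coordinates of Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A Modern Hopfield Network storing $N$ equidistant patterns retrieves them once its effective inverse temperature exceeds a critical value $\beta_{\rm c}\approx\ln N$. However, it keeps a spurious minimum until that parameter reaches $N$. We show that a small amount of noise closes this gap, for large $N$ and in any dimension. We append $O(\ln\ln N)$ independent Gaussian coordinates to each pattern and leave the energy function and the update rule unchanged. Consider any patterns of equal norm whose effective inverse temperature, computed from their smallest angle, is at least $\beta_{\rm c}+6$. With high probability the resulting network has exactly $N$ local minima, one per pattern, and almost every initial state converges to one of them. For orthonormal patterns this condition is optimal up to the additive constant. The underlying theorem allows unequal norms and needs only a weak bound on the minimum distance: if the noise variance exceeds the temperature by a fixed factor, every local minimum lies next to a pattern. This variance threshold is sharp. Finally, for equal-norm patterns with angles bounded below, we determine the number of minima through the transition in terms of a pattern-dependent effective inverse temperature.

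## 1 Introduction

An associative memory should have an energy minimum at each stored pattern and nowhere else. The first requirement is well understood. Higher-order interactions raised the storage capacity of the Hopfield network [1] to a polynomial [2] and then to an exponential [3] in the dimension. For the Modern Hopfield Network (MHN), whose update rule is the attention mechanism of the Transformer, retrieval conditions are known both for separated patterns [4] and for random ones [5].

The second requirement concerns the whole energy landscape. The minima of an MHN are the modes of a Gaussian mixture [4], and such a mixture can have more modes than components [6], even superlinearly many [7]. General upper bounds on the number of modes are far larger than the number of components [8, 9]. Separation conditions guaranteeing one mode per component are given in [10]. Schimmenti and Ciarchi [11] describe how correlations between patterns create a hierarchy of mixed states.

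Koulischer et al. [12] studied the case of $N$ patterns of equal norm $\|y\|$ at a common angle $\theta$. They showed that the dynamics depend on the inverse temperature $\beta$ only through $\beta_{\rm eff}=\beta\|y\|^2(1-\cos\theta)$, and computed the value $\beta_{\rm c}\approx\ln N$ at which $N$ pattern-specific minima appear. They describe this as the point at which the uniform mixture of the patterns becomes unstable, and they ask how to define an effective inverse temperature for freely chosen patterns. For $N\ge3$, however, these two events are distinct. The uniform mixture remains a minimum for all $\beta_{\rm eff}<N$, as is known from the equivalent mixture and Potts models [7, 13]; see also [11, Eq. (9)]. So no condition on separation alone can exclude spurious minima anywhere near $\beta_{\rm c}$.

This paper shows that the picture of [12], with $N$ minima and nothing else just above $\beta_{\rm c}$, becomes true once each pattern carries a short random tag. It then holds without any symmetry, with $\theta$ replaced by the smallest angle. The patterns may be chosen by an adversary, and only the tags are random, as in smoothed analysis [14].

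Theorem 1 shows that tags whose variance exceeds the temperature pin every minimum to a pattern, provided the patterns are weakly separated. Theorem 2 deduces that there are exactly $N$ minima from within an additive constant of $\beta_{\rm c}$ onwards. Theorem 3 answers the question of [12] for patterns of equal norm. Proposition 4 shows that the thresholds are sharp. All results concern large $N$.

## 2 Theoretical considerations on spurious minima in MHNs

**Modern Hopfield Networks and their stable states**

Throughout, $L=\ln N$. The MHN storing the columns $x_1,\dots,x_N$ of a matrix $X$ has the energy, attention vector and update rule

$$
E(\xi)=-\frac1\beta\ln\sum_{i=1}^N e^{\beta x_i\cdot\xi}+\frac12\|\xi\|^2,\qquad
p_i(\xi)=\frac{e^{\beta x_i\cdot \xi}}{\sum_j e^{\beta x_j\cdot \xi}},\qquad \xi'=Xp(\xi).
$$

One has $\nabla E=\xi-Xp$ and $\nabla^2E=\mathrm{Id}-\beta\operatorname{Cov}_p(x)$, where $\operatorname{Cov}_p(x)$ is the covariance matrix of the patterns under the weights $p$. We call $\xi$ a *stable state* if

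$$
\xi=Xp(\xi)\qquad\text{and}\qquad \beta\operatorname{Cov}_{p(\xi)}(x)\preceq \mathrm{Id}. \tag{1}
$$

Every local minimum, degenerate or not, is a stable state. A stable state is a *memory* of pattern $i$ if $p_i>2/3$. It is *spurious* if it is not a memory of any pattern. A pattern never has two memories (Lemma 6).

**Noise tags**

Let $y_1,\dots,y_N\in\mathbb R^d$ be the data. The *tagged network* is the ordinary MHN storing

$$
x_i=(y_i,\sigma g_i)\in\mathbb R^{d+m},\qquad g_1,\dots,g_N\ \text{independent }\mathcal N(0,\mathrm{Id}_m).
$$

The tags are drawn once, when the patterns are stored. A query does not need to know them: the state $(\eta,0)$ has the same attention vector as $\eta$ has in the untagged network.

**Theorem 1.** *For every $\varepsilon\in(0,1]$ there is a constant $K=K(\varepsilon)$ with the following property. Let $N\ge K$, and let $y_1,\dots,y_N$ be any points, in any dimension, with minimum distance $\delta$. Suppose that*

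$$
K\ln L\le m\le \frac{L}{\ln L},\qquad \beta_0\delta^2\ge \frac{KL}{m},\qquad \sigma^2=\frac{1+\varepsilon}{\beta_0}.
$$

*Then, with probability at least $1-2/N$, the following holds for all $\beta\ge\beta_0$ simultaneously. Every stable state $\xi$ of the tagged network has an index $i$ with*

$$
p_i(\xi)\ge\frac{\varepsilon}{16}\qquad\text{and}\qquad \|\xi-x_i\|\le\frac{4}{\sqrt{\varepsilon\beta}}.
$$

Since $\beta\delta^2\ge K\ln L$, this distance is a vanishing fraction of $\delta$ as $N\to\infty$.

The mechanism is that an exponential tilt shifts a Gaussian without changing its variance. If attention is spread over many patterns, their tags should therefore still have variance $\sigma^2>1/\beta$, which contradicts (1). The difficulty is that the state can adapt to the tags, and it has an unrestricted number of data coordinates with which to do so. Appendix A bounds this freedom by an information-theoretic argument that does not involve $d$.

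From now on we fix the absolute constant $K_0=\max\{K(1/2),16\}$ and put

$$
m_N=\lceil K_0\ln\ln N\rceil .
$$

**Phase transition and critical inverse temperature**

For equidistant patterns, the attention vector $u e_i+(1-u)\mathbf 1/N$ is a fixed point exactly when $\beta_{\rm eff}\,u=\ln\frac{1+(N-1)u}{1-u}$. For $N\ge3$, the critical value of [12] is therefore

$$
\beta_{\rm c}=\min_{0<u<1}\frac1u\ln\frac{1+(N-1)u}{1-u}=L+\ln L+1+o(1), \tag{2}
$$

with the minimum attained near $u=1-1/L$. For general data, let

$$
\Delta=\min_{i\ne j}\ y_i\cdot(y_i-y_j),\qquad \omega=\max_i\|y_i\|^2-\min_i\|y_i\|^2 .
$$

The quantity $\Delta$ is the separation used in [4].

**Theorem 2.** *Let $N$ exceed an absolute constant. Let the data, in any dimension, and $\beta_0>0$ satisfy*

$$
\beta_0\Delta\ \ge\ L+\ln(L+\beta_0\omega)+6. \tag{3}
$$

*Take $m=m_N$ and $\sigma^2=3/(2\beta_0)$. With probability at least $1-N^{-1/5}$, the following holds for all $\beta\ge\beta_0$ simultaneously.*

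1. *The tagged network has exactly $N$ stable states. They are local minima, and the $i$-th has $p_i\ge1-1/L$.*
2. *From Lebesgue-almost every initial state in $\mathbb R^{d+m}$, the update rule converges to one of them.*

For equal norms, $\omega=0$ and $\beta_0\Delta=\beta_0\|y\|^2(1-\cos\theta_{\min})$. By (2), condition (3) then holds as soon as

$$
\beta_0\|y\|^2(1-\cos\theta_{\min})\ \ge\ \beta_{\rm c}+6 .
$$

Without tags, equidistant patterns need the left-hand side to be at least $N$ for the same conclusion. Indeed, at their uniform state the top eigenvalue of $\beta\operatorname{Cov}_p$ is $\beta_{\rm eff}/N$.

**Effective inverse temperature for free patterns**

When the angles $\theta_{ij}$ differ, different patterns become retrievable at different temperatures. For data of equal norm, define

$$
\beta_{{\rm eff},i}=-\ln\Big(\frac1{N-1}\sum_{j\ne i}e^{-\beta\|y\|^2(1-\cos\theta_{ij})}\Big).
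$$

This is a soft minimum over $j$ of the expression in [12], and it equals that expression for equidistant patterns. Related sums govern retrieval of random patterns [5] and the critical scaling of attention [15, 16]. Let $n(t)$ be the number of indices $i$ with $\beta_{{\rm eff},i}\ge t$.

**Theorem 3.** *Let the data have equal norms.*

1. *Let $L\ge20$. In the untagged network, pattern $i$ has a memory if $\beta_{{\rm eff},i}\ge L+\ln L+3$, and has none if $\beta_{{\rm eff},i}<L-\sqrt L-1$.*
2. *Fix $\kappa>0$. Suppose that $1-\cos\theta_{ij}\ge\kappa$ for all $i\ne j$ and that $\beta\|y\|^2\ge\kappa L$. Take $m=m_N$ and $\sigma^2=3/(2\beta)$. With probability $1-o(1)$ as $N\to\infty$, uniformly in the data and in $\beta$, the tagged network has no spurious state and*

$$
n\big(L+5\sqrt{mL}\big)-\frac NL\ \le\ \#\{\text{local minima}\}\ \le\ n\big(L-5\sqrt{mL}\big)+\frac NL .
$$

Both thresholds in part 1, and both arguments of $n$ in part 2, are $(1+o(1))\beta_{\rm c}$. Thus, to leading order, the critical value of the equidistant model applies to every pattern of every equal-norm data set. Part 1 is elementary. Part 2 rests on Theorem 1, and describes for the tagged network the kind of curve that [12] measured on MNIST.

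## 3 Validation of the thresholds

**Sharpness for orthonormal and equally normed patterns**

The equidistant model itself shows that neither the noise variance nor the inverse temperature can be reduced.

**Proposition 4.** *In parts 1 and 2 the data are orthonormal, so that $\Delta=1$ and $\omega=0$, and the conclusions hold with probability $1-o(1)$.*

1. *Fix $\varepsilon\in(0,1]$. If $\beta\sigma^2\le1-\varepsilon$, $m\le L$ and $\beta\le L^{3/2}$, the tagged network has a local minimum with $\max_ip_i\le N^{-1+o(1)}$.*
2. *If $m=m_N$, $\beta\sigma^2=3/2$ and $\beta\le L+\ln L$, some pattern has no memory in the tagged network.*
3. *Any MHN whose stored patterns have a common norm $\|x\|$ with $\beta\|x\|^2<2\ln(2N/3)$ has a spurious global minimum.*

Part 1 and Theorem 1 locate a phase transition at the point where the noise variance equals the temperature. Part 2 shows that the constant $6$ in (3) cannot be replaced by $0$.

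Part 3 shows that, for orthonormal data near $\beta_{\rm c}$, the tags remove the deepest minimum of the original landscape. It also shows that the tagged patterns must not be rescaled to unit norm. The proofs are in Appendix D.

## 4 Conclusion

For separated patterns, the spurious minima of an MHN do not survive $O(\ln\ln N)$ coordinates of noise whose variance exceeds the temperature by a factor $3/2$. In the worst case over equal-norm patterns, the effective inverse temperature needed for exactly one minimum per pattern drops from at least $N$ to $\beta_{\rm c}+O(1)$.

The results are asymptotic. The constants in the proofs are very large, and we make no claim about networks of practical size. We also do not know whether a bounded number of noise coordinates would suffice.

## Appendix A: Localising the Stable States

We write $H$ for entropy and $D_{\rm KL}$ for the Kullback–Leibler divergence. For a standard Gaussian $g\in\mathbb R^n$ and $t>0$ we use the standard bounds

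$$
\mathbb P(\|g\|>\sqrt n+t)\le e^{-t^2/2},\qquad
\mathbb P\big(\|g\|^2\le(1-t)n\big)\le e^{-nt^2/4},\qquad
\mathbb P(\|g\|^2>2n)\le e^{-n/8}. \tag{4}
$$

For positive probability vectors $p,q$ and any index set $V$, we also use

$$
\sum_{i\in V}p_i\ln\frac{p_i}{q_i}\ \ge\ \sum_{i\in V}(p_i-q_i)\ \ge\ -1. \tag{5}
$$

**A packing bound**

The first lemma bounds the number of essentially different attention vectors. It identifies a state from a few sampled patterns, as in Maurey's empirical method [17]. A sample would normally cost $L$ units of information. Here later samples cost much less, because the earlier ones already predict their distribution.

**Lemma 5.** *Let $\ln L\ge1$, let $a\in(0,1)$, and let $R\ge1$ be an integer. Let $z_1,\dots,z_N$ be points of a Euclidean space. Let $p^1,\dots,p^M$ be positive probability vectors with means $\mu_u=\sum_ip^u_iz_i$. Suppose that, for all $u$ and $v$,*

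- *$\operatorname{Cov}_{p^u}(z)\preceq\mathrm{Id}$;*
- *the set $V_u=\{i:\|z_i-\mu_u\|^2\le R\}$ has $p^u(V_u)\ge a$;*
- *$D_{\rm KL}(p^u\|p^v)\le12+2\|\mu_u-\mu_v\|^2$;*
- *$\|\mu_u-\mu_v\|>4/\sqrt a$ if $u\ne v$.*

*Then $\ln M\le4L+120\,a^{-2}R\ln L$.*

*Proof.* Let $\nu^u$ be $p^u$ conditioned on $V_u$. For every unit vector $e$, the covariance bound gives $\mathbb E_{\nu^u}(e\cdot(z-\mu_u))^2\le1/a$. Hence the mean of $\nu^u$ is within $a^{-1/2}$ of $\mu_u$.

With $\alpha=p^u(V_u)$, inequality (5) applied to the complement of $V_u$ gives

$$
D_{\rm KL}(\nu^u\|p^v)\le\ln\frac1\alpha+\frac{D_{\rm KL}(p^u\|p^v)+1}{\alpha}\le\frac{14+2\|\mu_u-\mu_v\|^2}{a}. \tag{6}
$$

Let $U$ be uniform on $\{1,\dots,M\}$. Given $U$, draw $J_1,\dots,J_R$ independently from $\nu^U$. Let $\bar z_r$ be the average of $z_{J_1},\dots,z_{J_r}$, and let $\hat U_r$ be an index whose mean is nearest to $\bar z_r$. The total variance of $\nu^u$ is at most $R$, so

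$$
\mathbb E\|\mu_U-\mu_{\hat U_r}\|^2\le4\,\mathbb E\|\bar z_r-\mu_U\|^2\le4\Big(\frac Rr+\frac1a\Big). \tag{7}
$$

For $r=R$ the right side is at most $8/a$, so Markov's inequality gives $\mathbb P(\hat U_R\ne U)\le1/2$. Writing $\mathsf I$ for mutual information, Fano's inequality and the chain rule [18] give

$$
\ln M\le2\ln2+2\sum_{r=0}^{R-1}\mathsf I(U;J_{r+1}\mid J_1,\dots,J_r).
$$

Each term is at most $L$. The $r$-th term is also the minimum of $\mathbb E\,D_{\rm KL}(\nu^U\|q)$ over probability vectors $q$ that depend only on $J_1,\dots,J_r$. For $r\ge1$, choose $q=p^{\hat U_r}$. By (6) and (7), the term is at most $\Gamma/r$, where $\Gamma=30R/a^2$. Since $R\le\Gamma$, the sum is at most

$$
L+\int_0^\Gamma\min\{L,\Gamma/r\}\,dr=L+\Gamma(1+\ln L).
$$

The claim follows. ∎

**Proof of Theorem 1**

Put $a=\varepsilon/16$, $n=m-1$ and $G=3\sqrt L$. The constant $K$ is taken large in terms of $a$. By (4), the event $\max_i\|g_i\|\le G$ has probability at least $1-1/N$.

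At a stable state, (1) implies $p_i\beta\|x_i-\xi\|^2\le1$ for every $i$. It is therefore enough to exclude stable states with $\max_ip_i<a$, which we call *diffuse*.

*Step 1: labelling a diffuse state.* Suppose that $\max_i\|g_i\|\le G$ and that a diffuse state exists at some $\beta\ge\beta_0$. Let $p$ be its attention vector. We assign it a label $(B,R,h',\ell)$.

Choose $B\in\{\beta_0,2\beta_0,4\beta_0,\dots\}$ with $B\le\beta<2B$. Put $z_i=\sqrt B\,y_i$ and $\mu_p=\sum_ip_iz_i$. By (1), $\operatorname{Cov}_p(z)\preceq\mathrm{Id}$.

Let $R\in\{1,2,4,\dots\}$ be the smallest value for which $\{i:\|z_i-\mu_p\|^2\le R\}$ has $p$-mass at least $a$. Since the state is diffuse, this set contains two indices. Hence

$$
R\ \ge\ \frac{B\delta^2}{4}\ \ge\ \frac{KL}{4m}\ \ge\ \frac K4\ln L\ \ge\ 2. \tag{8}
$$

As $\beta_0\delta^2\ge4$, it follows that $B/\beta_0\le R$, and so $\beta\sigma^2\le4R$. Any index with $p_i>2/R$ satisfies $\|z_i-\mu_p\|^2\le1/p_i<R/2$. The minimality of $R$ thus gives

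$$
p\{i:p_i>2/R\}<a. \tag{9}
$$

The fixed point equation reads

$$
\ln p_i=\frac\beta B\,z_i\cdot\mu_p+h\cdot g_i+\text{const},\qquad h=\beta\sigma^2\sum_jp_jg_j,
$$

and $\|h\|\le4RG$. For each $R$, fix in advance a $(1/G)$-net of the ball of radius $4RG$ in $\mathbb R^m$, contained in that ball, with at most $(1+8RG^2)^m$ points. Let $h'$ be a net point within $1/G$ of $h$. Put

$$
b_i=h'\cdot g_i,\qquad \ell=\Big\lfloor H(p)+\sum_ip_ib_i\Big\rfloor .
$$

For a given $R$ there are at most $R$ values of $B$. Since $|b_i|\le36RL$, the integer $\ell$ lies in a fixed set of at most $75RL$ values. So each $R$ admits at most $(75RL)^{m+2}$ labels.

*Step 2: a diffuse state favours short tags.* For each net point $h'$, fix in advance an orthogonal projection $P$ of rank $n$ with $Ph'=0$. Then

$$
\Big\|P\sum_jp_jg_j\Big\|=\frac{\|P(h-h')\|}{\beta\sigma^2}\le1 .
$$

By (1), $\operatorname{Cov}_p(g)\preceq(1+\varepsilon)^{-1}\mathrm{Id}\preceq(1-8a)\mathrm{Id}$. Therefore

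$$
\sum_ip_i\|Pg_i\|^2\le(1-8a)n+1\le(1-7a)n .
$$

Call $i$ *short* if $\|Pg_i\|^2\le(1-3a)n$. Markov's inequality gives

$$
p\{i:i\text{ is short}\}\ge4a. \tag{10}
$$

*Step 3: the candidates for a fixed label.* Now fix a label, and condition only on $b=(h'\cdot g_i)_{i\le N}$. The vectors $Pg_i$ are independent of $b$. By (4), the indices are thus short independently of one another, each with probability at most $e^{-2a^2n}$.

Let $\mathcal P$ be the set of positive probability vectors $p$ such that

- $\operatorname{Cov}_p(z)\preceq\mathrm{Id}$ and $p\{i:\|z_i-\mu_p\|^2\le R\}\ge a$;
- for some $t_p\in[1,2]$ and $c_p\in\mathbb R$, one has $|\ln p_i-t_p\,z_i\cdot\mu_p-b_i-c_p|\le1$ for all $i$;
- $\ell\le H(p)+\sum_ip_ib_i<\ell+1$.

This set depends on the tags only through $b$. By Step 1, it contains the attention vector of every diffuse state with the given label.

For $p,q\in\mathcal P$, the last two properties give

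$$
D_{\rm KL}(q\|p)=H(p)-H(q)+\sum_i(p_i-q_i)\ln p_i\ \le\ 3+t_p\,\mu_p\cdot(\mu_p-\mu_q).
$$

Divide by $t_p\in[1,2]$ and add the same inequality with $p$ and $q$ exchanged. This yields

$$
D_{\rm KL}(p\|q)+D_{\rm KL}(q\|p)\le12+2\|\mu_p-\mu_q\|^2 .
$$

Let $\mathcal Q\subseteq\mathcal P$ be a maximal subset whose means are pairwise more than $4/\sqrt a$ apart. Lemma 5 gives

$$
\ln|\mathcal Q|\le4L+120\,a^{-2}R\ln L. \tag{11}
$$

By maximality, every $p\in\mathcal P$ has a $q\in\mathcal Q$ with $D_{\rm KL}(p\|q)\le12+32/a$. By (5), this implies $\sum_ip_i\max\{0,\ln(p_i/q_i)\}\le45/a$. With $\Lambda=e^{45/a^2}$, Markov's inequality gives

$$
p\{i:p_i>\Lambda q_i\}\le a. \tag{12}
$$

*Step 4: each candidate is unlikely.* Suppose that some $p\in\mathcal P$ satisfies (9) and (10), and let $q$ be as in (12). Then $p$ gives mass at least $2a$ to short indices with $p_i\le\min\{2/R,\Lambda q_i\}$. With $w_i=\min\{1,R\Lambda q_i/2\}$, this implies

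$$
\sum_{i\text{ short}}w_i\ge aR. \tag{13}
$$

For fixed $q\in\mathcal Q$, the weights $w_i$ are deterministic given $b$. They lie in $[0,1]$, and their sum is at most $R\Lambda/2$. Put $\lambda=2a^2n-\ln\Lambda$, which is positive for large $K$. Since $e^{\lambda w}\le1+we^\lambda$ for $w\in[0,1]$,

$$
\mathbb E\Big[\exp\Big(\lambda\sum_{i\text{ short}}w_i\Big)\,\Big|\,b\Big]\le\exp\Big(e^{-2a^2n}e^\lambda\,\frac{R\Lambda}2\Big)=e^{R/2}.
$$

Hence (13) has conditional probability at most $e^{R/2-\lambda aR}$. For large $K$ this is at most $e^{-a^3mR}$.

*Step 5: the union bound.* For a given $R$, Step 1 and (11) show that the union over labels and candidates costs a factor whose logarithm is at most

$$
(m+2)\ln(75RL)+4L+120\,a^{-2}R\ln L .
$$

By (8) and the assumption $m\ge K\ln L$, we have

$$
\ln L\le\frac{4R}K,\qquad L\le\frac{4mR}K,\qquad R\ln L\le\frac{mR}K,\qquad R\ge\frac K4 .
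$$

So this logarithm is at most $a^3mR/2$ when $K$ is large. Summing $e^{-a^3mR/2}$ over the powers of two $R\ge KL/(4m)$ gives at most $2e^{-a^3KL/8}\le1/N$. Adding the probability that $\max_i\|g_i\|>G$ completes the proof. ∎

## Appendix B: The Memory of a Single Pattern

This appendix is deterministic and applies to any stored patterns. Put

$$
S_i=\sum_{j\ne i}e^{-\beta x_i\cdot(x_i-x_j)},\qquad W=\beta\Big(\max_j\|x_j\|^2-\min_j\|x_j\|^2\Big).
$$

Part 2 below is a variant of the retrieval condition in [4], proved with the standard dual functional (see [11]). Part 1 uses the classical Chebyshev–Markov bound on the mass of an atom.

**Lemma 6.**

1. *Pattern $i$ has at most one memory.*
2. *If $L\ge20$ and $S_i\le e^{-3}/(L+W)$, there is a local minimum with $p_i\ge1-1/L$.*
3. *Every stable state satisfies $(1-p_i)/p_i\le S_i\,e^{1/p_i}$.*
4. *If pattern $i$ has a memory, then*
$$
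\sum_{j\ne i}\exp\Big(-\beta x_i\cdot(x_i-x_j)-\sqrt{\beta/2}\,\|x_i-x_j\|\Big)\le\frac12 .
$$

*Proof of part 1.* Suppose that there are two memories of $i$. Join them by $\xi(t)=\xi(0)+te/\sqrt\beta$ for $0\le t\le T$, where $e$ is a unit vector. Put $\psi(t)=\ln\sum_je^{\beta x_j\cdot\xi(t)}$. Its derivatives are the cumulants of $\sqrt\beta\,e\cdot x_J$, where $J$ has law $p(\xi(t))$.

By (1), $\psi'(T)-\psi'(0)=T$, and $\psi''\le1$ at both ends. So $\psi''$ attains its maximum, which is at least $1$, at an interior point. There $\psi'''=0$ and $\psi''''\le0$. The corresponding standardised variable $Z$ has

$$
\mathbb EZ=\mathbb EZ^3=0,\qquad \mathbb EZ^2=1,\qquad \mathbb EZ^4\le3 .
$$

The function $1/p_i(\xi)$ is convex, so $p_i>2/3$ along the whole segment. Hence $Z$ has an atom $z$ of mass greater than $2/3$.

Let $Q(Z)=1+zZ+\tfrac12(z^2-1)(Z^2-1)$. The moment conditions give $\mathbb E\,Q(Z)^2\le Q(z)=(3+z^4)/2$. The atom therefore has mass at most $1/Q(z)\le2/3$, a contradiction.

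*Notation for parts 2–4.* Let $F(p)=H(p)+\frac\beta2\|Xp\|^2$. Write $p=(1-s)e_i+s\nu$, where $\nu$ is a probability vector on the indices $j\ne i$. Put

$$
v=\sum_j\nu_j(x_j-x_i),\qquad A=-\beta x_i\cdot v .
$$

Then

$$
\partial_sF=\ln\frac{1-s}s+H(\nu)-A+s\beta\|v\|^2,\qquad H(\nu)-A\le\ln S_i, \tag{14}
$$

where the inequality is the Gibbs variational principle.

*Proof of part 2.* By convexity, $\beta\|v\|^2\le\beta\sum_j\nu_j\|x_j-x_i\|^2\le2A+W$. Put $t=1/(L+W)\le1/20$. At $s=t$ and for every $\nu$, (14) gives

$$
\partial_sF\le\ln\frac1t+t(2L+W)-(1-2t)\ln\frac1{S_i}\le2t\ln\frac1t+6t-1<0 .
$$

A maximiser $p^*$ of $F$ on $\{p_i\ge1-t\}$ therefore has $p^*_i>1-t$. It is thus a local maximum of $F$ on the simplex. It has full support, because $H$ has infinite slope at the boundary. The first-order condition then gives $p^*=p(\xi^*)$, where $\xi^*=Xp^*$. For $\xi$ near $\xi^*$,

$$
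-\beta E(\xi)=F(p(\xi))-\frac\beta2\|\xi-Xp(\xi)\|^2\le F(p^*)=-\beta E(\xi^*).
$$

So $\xi^*$ is a local minimum.

*Proof of part 3.* At a fixed point, $\partial_sF=0$. Also $\operatorname{Cov}_p(x)\succeq s(1-s)vv^{\mathsf T}$, so (1) gives $s\beta\|v\|^2\le1/(1-s)$. Substituting both facts into (14) proves the claim.

*Proof of part 4.* For a memory, $s<1/3$. Hence $\beta\|\xi-x_i\|^2=s^2\beta\|v\|^2\le s/(1-s)<1/2$. Now apply the Cauchy–Schwarz inequality to each exponent in

$$
\sum_{j\ne i}e^{\beta\xi\cdot(x_j-x_i)}=\frac s{1-s}<\frac12 . \qquad ∎
$$

## Appendix C: Counting the Minima

Here $m=m_N$. By (4), the event

$$
\max_j\|g_j\|^2\le\tfrac52L \tag{15}
$$

fails with probability at most $N^{-1/4+o(1)}$.

**Proof of Theorem 2**

*Every pattern has a memory.* Put $Y_{ij}=\exp\big(\tfrac32\,g_i\cdot(g_j-g_i)\big)$. At $\beta=\beta_0$, the tagged network has

$$
S_i\le e^{-\beta_0\Delta}\sum_{j\ne i}Y_{ij}.
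$$

Given $g_i$, the variables $Y_{ij}$ with $j\ne i$ are independent, with mean $e^{-3\|g_i\|^2/8}\le1$. Since $g_i\cdot(g_j-g_i)\le\|g_j\|^2/4$, they are at most $N^{15/16}$ on the event (15).

Let $Y'_{ij}=\min\{1,N^{-15/16}Y_{ij}\}$. Using $e^u\le1+(e-1)u$ on $[0,1]$ and Markov's inequality, we get

$$
\mathbb P\Big(\sum_{j\ne i}Y'_{ij}\ge2N^{1/16}\Big)\le\exp\big((e-3)N^{1/16}\big).
$$

So, outside an event of probability at most $N^{-1/4+o(1)}$, (15) holds and $S_i\le2Ne^{-\beta_0\Delta}$ for all $i$.

On (15) we have $W\le\beta_0\omega+\frac{15}4L$, and hence $L+W\le5(L+\beta_0\omega)$. Condition (3) now gives

$$
S_i\,(L+W)\le10e^{-6}<e^{-3}. \tag{16}
$$

Pass to $\beta=r\beta_0$ with $r\ge1$. The new value of $S_i$ is at most $S_i^{\,r}\le S_i/r$, while $L+W$ grows by a factor at most $r$. So (16) holds for every $\beta\ge\beta_0$. By Lemma 6(2), each pattern has a local minimum with $p_i\ge1-1/L$.

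*There are no other stable states.* We have $\delta^2\ge2\Delta$, so $\beta_0\delta^2\ge2L$, and Theorem 1 applies with $\varepsilon=1/2$. Every stable state therefore has $p_i\ge1/32$ for some $i$. By Lemma 6(3) and (16),

$$
\frac{1-p_i}{p_i}\le\frac{e^{29}}{L}<\frac12
$$

for large $N$. The state is thus a memory of $i$, and Lemma 6(1) identifies it with the minimum already found. The total failure probability is at most $N^{-1/4+o(1)}+2/N\le N^{-1/5}$.

*Convergence.* We use two published results.

- Let $E$ be real analytic. A bounded sequence converges if it satisfies $E(\xi_k)-E(\xi_{k+1})\ge c\|\nabla E(\xi_k)\|\,\|\xi_{k+1}-\xi_k\|$ for some $c>0$, and if $E(\xi_{k+1})=E(\xi_k)$ implies $\xi_{k+1}=\xi_k$ [19].
- Consider a $C^1$ self-map of a Euclidean space whose Jacobian is everywhere invertible. The initial points whose orbits converge to a fixed point having a Jacobian eigenvalue of modulus greater than $1$ form a null set [20].

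The update is $\xi'=\xi-\nabla E(\xi)$, and $\nabla^2E\preceq\mathrm{Id}$. Hence $E(\xi)-E(\xi')\ge\frac12\|\nabla E(\xi)\|^2$. After one step the orbit stays in the convex hull of the patterns. By the first result, it converges to a fixed point.

Let $\mathcal A$ be the affine hull of the patterns. The update depends only on the orthogonal projection of $\xi$ onto $\mathcal A$. As a self-map of $\mathcal A$, it has the positive definite Jacobian $\beta\operatorname{Cov}_p(x)$. At a fixed point that is not a stable state, this Jacobian has an eigenvalue greater than $1$. By the second result, such fixed points attract a null subset of $\mathcal A$. Its preimage under the projection is null in $\mathbb R^{d+m}$. ∎

**Proof of Theorem 3**

Put $\Delta_{ij}=y_i\cdot(y_i-y_j)=\frac12\|y_i-y_j\|^2$ and

$$
S_i^0=\sum_{j\ne i}e^{-\beta\Delta_{ij}}=(N-1)e^{-\beta_{{\rm eff},i}} .
$$

Call $j$ *near* $i$ if $\beta\Delta_{ij}\le L$. The other indices contribute at most $1$ to $S_i^0$.

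*Part 1.* The sufficient condition is Lemma 6(2) with $W=0$. Conversely, suppose that pattern $i$ has a memory. Restricting Lemma 6(4) to near indices gives $S_i^0\le1+\frac12e^{\sqrt L}\le e^{\sqrt L}$. Hence $\beta_{{\rm eff},i}\ge L-\sqrt L-1$.

*Part 2.* We have $\beta\delta^2\ge2\kappa^2L$. For large $N$, Theorem 1 therefore applies with $\beta_0=\beta$ and $\varepsilon=1/2$. So the data part $\eta=\sum_jp_jy_j$ of any stable state satisfies $\|\eta-y_i\|^2\le32/\beta$ for some $i$. On the other hand,

$$
y_i\cdot(y_i-\eta)=\sum_jp_j\Delta_{ij}\ge(1-p_i)\,\kappa\|y\|^2 .
$$

Together these give $1-p_i\le\sqrt{32/(\kappa^3L)}<1/3$. Every stable state is thus a memory, and by Lemma 6(1) there is at most one per pattern.

Call $i$ *typical* if $\|g_i\|^2\le2m$. By (4), an index is atypical with probability at most $e^{-m/8}\le L^{-2}$. So, with probability $1-o(1)$, (15) holds and at most $N/L$ indices are atypical. For typical $i$ and all $j$,

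$$
\big|\beta x_i\cdot(x_i-x_j)-\beta\Delta_{ij}\big|\le\tfrac32\big(2m+\sqrt{5mL}\big)\le4\sqrt{mL}.
$$

Suppose that $i$ is typical and $\beta_{{\rm eff},i}\ge L+5\sqrt{mL}$. Then $S_i\le e^{-\sqrt{mL}}$ and $W\le4L$. For large $N$, Lemma 6(2) gives a local minimum that is a memory of $i$.

Conversely, suppose that a typical $i$ has a memory. For $j$ near $i$, (15) gives $\beta\|x_i-x_j\|^2\le17L$. Lemma 6(4) then yields

$$
S_i^0\le1+\tfrac12\exp\big(4\sqrt{mL}+3\sqrt L\big).
$$

For large $N$, this forces $\beta_{{\rm eff},i}\ge L-5\sqrt{mL}$. The two bounds on the number of minima follow. ∎

## Appendix D: Proving the Sharpness of the Thresholds

In parts 1 and 2 of Proposition 4 we may take $y_j=e_j\in\mathbb R^N$. We may also assume $\max_j\|g_j\|\le3\sqrt L$, which holds with probability at least $1-1/N$.

*Part 1.* Write $\sqrt\beta\,\xi=(u,v)$ and $C=\beta\sigma^2\le1-\varepsilon$. Then

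$$
-\beta E-L=\ln\Big(\frac1N\sum_je^{\sqrt\beta\,u_j+\sqrt C\,v\cdot g_j}\Big)-\frac{\|u\|^2+\|v\|^2}2. \tag{17}
$$

We work in the ball $\|u\|^2+\|v\|^2\le1$. Since $\sum_j|u_j|\le\sqrt N$, replacing $u$ by $0$ changes the average in (17) by at most

$$
\sqrt\beta\,e^{\sqrt\beta+3\sqrt L}N^{-1/2}=o(1).
$$

Let $\Phi(h)=\big(h^{\otimes k}/\sqrt{k!}\big)_{k\ge0}$. Then $e^{h\cdot g}=\langle\Phi(2h),\Phi(g/2)\rangle$ and $\mathbb E\|\Phi(g/2)\|^2=2^{m/2}$. The Cauchy–Schwarz inequality and independence give

$$
\mathbb E\sup_{\|h\|\le1}\Big|\frac1N\sum_je^{h\cdot g_j}-e^{\|h\|^2/2}\Big|^2\le\frac{e^4\,2^{m/2}}N=o(1).
$$

So, with probability $1-o(1)$, the function (17) is at most $-\varepsilon/2+o(1)$ on the boundary of the ball. It equals $0$ at the centre. Hence $E$ has a local minimum inside the ball. There, $p_j\le e^{2\sqrt\beta+6\sqrt L}/N=N^{-1+o(1)}$ for all $j$.

*Part 2.* Since $m=O(\ln L)$, we have $\mathbb P(\|g_1\|\le1/L)=N^{-o(1)}$. So, with probability $1-o(1)$, some index $i$ has $\|g_i\|\le1/L$, and also $\|\frac1N\sum_jg_j\|\le1/L$.

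Suppose that this pattern has a memory, and put $s=1-p_i<1/3$. With $h=\frac32\sum_jp_jg_j$, which has norm $O(\sqrt L)$, the fixed point equation gives

$$
\ln\frac{p_j}{p_i}=\beta(p_j-p_i)+h\cdot(g_j-g_i)\ge-\beta(1-s)+h\cdot(g_j-g_i).
$$

The average of the last term over $j\ne i$ is $o(1)$. By Jensen's inequality, $\ln\frac s{1-s}\ge L-\beta(1-s)-o(1)$. Therefore

$$
\beta\ \ge\ L+sL+\ln\frac1s-\ln\frac32-o(1)\ \ge\ L+\ln L+1-\ln\frac32-o(1).
$$

This contradicts $\beta\le L+\ln L$.

*Part 3.* At any state with $p_i>2/3$,

$$
-\beta E(\xi)<\ln\frac32+\beta x_i\cdot\xi-\frac\beta2\|\xi\|^2\le\ln\frac32+\frac\beta2\|x\|^2<L=-\beta E(0).
$$

Hence no global minimum is a memory. ∎
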